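# Approximating the distance-based critical node problem

Claude

*Autonomous unpublished manuscript*

The distance-based critical node problem asks for $b$ nodes whose deletion leaves the fewest node pairs within $k$ hops of each other. Salemi and Buchanan found that three different integer programming formulations for it give the same LP bound. We determine how good this bound is in the worst case and ask whether it can be beaten. Fix $k\ge2$, and allow an algorithm to delete $\alpha b$ nodes and leave $\beta$ times the optimal number of close pairs. Rounding the thin formulation achieves this whenever $\alpha\ge k+1$ and $\beta\ge\alpha/(\alpha-k+1)$. Under the Small Set Expansion Hypothesis, every other pair of constants $\alpha,\beta\ge1$ is NP-hard to achieve, even with unit costs. With no complexity assumption, the same limit holds for all polynomial-size LP formulations in which the deletion costs and budget enter only through the knapsack row. The threshold is abrupt: for $\delta<(k-1)/k^2$, even $\beta=n^\delta$ is NP-hard when $\alpha<k$ and, under the Unique Games Conjecture, when $\alpha<k+1$. These bounds come from a realization theorem, which simulates an arbitrary system of connectors in a graph with unit costs. It also shows that minimizing the Harary index is NP-hard for all constants $\alpha$ and $\beta$. When $k$ is part of the input, a related construction rules out $(\alpha,\beta)=(2^{\log^{1-\varepsilon}n},n^{1/6})$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$.

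*Key words:* critical node; distance constraint; network interdiction; bicriteria approximation; hardness of approximation; extended formulation

## 1. Introduction

A network can be badly damaged while staying connected, because the routes that remain may be too long to use. The distance-based critical node problem (DCNP) of Veremyev et al. (2015) measures this kind of damage. One deletes $b$ nodes so that few pairs remain within distance $k$.

Salemi and Buchanan (2022) solved large instances with their *thin* formulation. They also proved that, for hop-based distances and nonnegative costs, it has exactly the same LP bound as their path-like formulation and the earlier recursive one. This raises two questions. How far can the common bound be from the optimum? And could a different formulation, or a different method altogether, do better?

Some slack in the budget is needed for these questions to have useful answers, since deciding whether the optimum is zero is Vertex Cover. We therefore allow the budget to be exceeded by a factor $\alpha$ and the optimal objective by a factor $\beta$. For fixed $k\ge2$, the answer is the region

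$$\alpha\ge k+1\qquad\text{and}\qquad\beta\ge\frac{\alpha}{\alpha-k+1}.\tag{1}$$

Rounding the thin formulation attains every point of (1). Under the Small Set Expansion Hypothesis (SSEH), attaining any other point is NP-hard. For polynomial-size LP formulations that treat the budget as a single knapsack row, as all three formulations above do, the same limit holds unconditionally.

Table 1 summarizes the trade-off, with UGC denoting the Unique Games Conjecture. For example, let $k=3$. Deleting $4b$ nodes gets within a factor 2 of the optimum. Under the UGC, it is NP-hard to get within a factor $n^{0.22}$ by deleting $3.99b$ nodes.

**Table 1.** The best objective factor attainable in polynomial time, for fixed $k\ge2$ and unit costs, if $\mathrm P\ne\mathrm{NP}$.

| budget factor | objective factor | further assumption for the lower bound |
|---|---|---|
| $\alpha<2$ | no finite factor (by Vertex Cover) | UGC |
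| $2\le\alpha<k+1$ | between $n^{(k-1)/k^2-\varepsilon}$ and $n/2$ | none if $\alpha<k$, otherwise UGC |
| $\alpha\ge k+1$ | $\alpha/(\alpha-k+1)$ | SSEH |

The obstacle to proving such lower bounds is that the DCNP counts *all* close pairs. Any gadget that joins two chosen nodes by a short path also creates many other close pairs, and these can swamp the intended ones. Our main tool, Theorem 2, removes this obstacle. It turns any list of prescribed connectors into a graph in which the unintended close pairs are negligible.

*Outline.* Section 2 fixes notation, reviews earlier work, and states the known results that we use. Section 3 rounds the thin formulation. Section 4 proves the realization theorem, and Section 5 derives the lower bounds for algorithms and formulations. Section 6 treats the version with objective and constraint exchanged, objectives that decay with distance, and unbounded $k$. Section 7 lists open problems. Two routine proofs appear in the Supplement.

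## 2. Background and Related Work

### 2.1. Notation and Terminology

Let $G=(V,E)$ be a simple graph with $n$ vertices. Distances are hop-based throughout. A pair of vertices is *close* in $G-D$ if neither lies in $D$ and their distance in $G-D$ is at most $k$. The close pairs of $G$ form the set $E^k$. We write $[m]=\{1,\dots,m\}$ and $a(S)=\sum_{v\in S}a_v$. A *cover* of a hypergraph is a vertex set that meets every hyperedge. NP-hardness of a gap problem refers to many-one reductions from SAT.

### 2.2. The DCNP and the Thin Formulation

**Problem:** DCNP with threshold $k$.
**Input:** A graph $G$, deletion costs $a_v\ge0$, connection costs $c_e\ge0$, and a budget $b\ge0$.
**Output:** A set $D$ with $a(D)\le b$ that minimizes $\operatorname{obj}(D)$, the total cost of the close pairs of $G-D$.

The optimal value is denoted $\operatorname{opt}(b)$. An instance has *unit costs* if all $a_v$ and all $c_e$ equal one.

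**Definition 1.** For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* returns a set $D$ with $a(D)\le\alpha b$ and $\operatorname{obj}(D)\le\beta\operatorname{opt}(b)$.

For nonnegative connection costs, the LP relaxation of the thin formulation is equivalent to

$$
\begin{aligned}
\min\ &\sum_{e\in E^k}c_ex_e\\
\text{s.t. }&x_{\{i,j\}}+y(V(P))\ge1&&\text{for each $i,j$-path $P$ with at most $k$ edges},\\
&a^Ty\le b,\quad x\ge0,\quad 0\le y\le1.
\end{aligned}\tag{2}
$$

It has polynomial size when $k$ is fixed.

### 2.3. Earlier Work on Approximation

Research on the DCNP has concentrated on exact methods (Veremyev et al. 2015, Alozie et al. 2021, Salemi and Buchanan 2022) and special graph classes (Aringhieri et al. 2019). Croella et al. (2026) give a recent account. We know of no earlier bicriteria lower bound for the DCNP beyond the one inherited from Vertex Cover.

For $k=1$, the problem is partial vertex cover, and the 2-approximation of Bshouty and Burroughs (1998) corresponds to $(\alpha,\beta)=(2,1)$. Without a distance threshold, Dinh et al. (2012) obtain a polylogarithmic budget factor when the target is a constant fraction of all pairs. Miyauchi et al. (2024) give a bicriteria algorithm for lowering the harmonic centrality of one node.

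The closest lower bounds concern a single specified pair. Destroying all of its paths of length at most $k$ can be approximated within $O(k)$ (Baier et al. 2010), and Lee (2017) proved $\Omega(k)$-hardness of the vertex version under the UGC. Those results determine the factor up to a constant and do not treat the all-pairs objective.

### 2.4. Results Used in the Proofs

Let $\mathrm{Cover}(q,g)$ be the following gap problem. Given a $q$-uniform hypergraph $H$ on a vertex set $W$ and an integer $\tau\ge1$, decide whether some cover has size at most $\tau$ (YES) or every cover has size greater than $g\tau$ (NO). In the NO case, $g\tau<|W|$.

**Fact 1** (Dinur et al. 2005, Khot and Regev 2008). *$\mathrm{Cover}(q,g)$ is NP-hard for $q\ge3$ and $g<q-1$. Under the UGC, it is NP-hard for $q\ge2$ and $g<q$.*

OpenAI (2026) has announced an unconditional proof for $q=2$, and Elbassioni et al. (2026) already use the NP-hardness of Unique Games, citing OpenAI. We do not rely on these preprints and keep the UGC as a stated hypothesis. It is implied by the SSEH (Raghavendra and Steurer 2010). Our only other use of the SSEH is the following.

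**Fact 2** (Manurangsi 2018, Lemma 9 of the arXiv version). *Under the SSEH, for every $\eta>0$ it is NP-hard to decide whether a bipartite graph with $m$ vertices on each side contains $K_{(1/2-\eta)m,(1/2-\eta)m}$ or contains no $K_{\eta m,\eta m}$.*

**Fact 3** (Bazzi et al. 2019). *Fix $q\ge2$, $0<g<q$, and a polynomial $p$. There are arbitrarily large $q$-uniform hypergraphs, on vertex sets $W$, with the following property. Suppose a polyhedron has at most $p(|W|)$ inequalities and its projection to $\mathbb R^W$ contains the incidence vector of every cover. Then there are weights $w\ge0$ and a point $\omega$ of the projection with $w^T\omega<\tau/g$, where $\tau$ is the minimum weight of a cover.*

**Fact 4** (Chuzhoy and Khanna 2009). *In Directed Multicut, one removes the fewest arcs that destroy all paths from $s_d$ to $t_d$, for given pairs $(s_d,t_d)$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, for no fixed $\varepsilon>0$ does it have a polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation on $N$-vertex acyclic digraphs.*

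**Fact 5** (Talagrand 1995). *Let $\Omega\subseteq\{0,1\}^L$ have density at least $\varepsilon$. A uniformly random string has Hamming distance at least $\rho$ from $\Omega$ with probability at most $\varepsilon^{-1}e^{-\rho^2/L}$.*

## 3. Rounding the Thin Formulation

Deleting the vertices with $y_v\ge1/\alpha$ gives the objective factor $\alpha/(\alpha-k-1)$, which is unbounded as $\alpha$ approaches $k+1$. To reach (1), we also make use of the fractional values at the two ends of each path. This is done by pipage rounding (Ageev and Sviridenko 2004).

**Lemma 1.** *Let $k\ge1$ and $\alpha\ge k+1$. From a feasible solution $(x,y)$ of (2), one can find in polynomial time a set $D$ with*

$$a(D)\le\alpha b+\max\{a_v\mid y_v>0\},\qquad \operatorname{obj}(D)\le\frac{\alpha}{\alpha-k+1}\,c^Tx,$$

*where an empty maximum is zero.*

*Proof.* Let $\sigma=\alpha-k+1\ge2$ and $p_v=\min\{1,\alpha y_v\}$. Let $D_1=\{v\mid p_v=1\}$, let $E'$ be the set of close pairs of $G-D_1$, and define

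$$\Psi(p)=\sum_{e=\{i,j\}\in E'}c_e(1-p_i)(1-p_j).$$

A pair $e=\{i,j\}\in E'$ is joined in $G-D_1$ by a path with at most $k-1$ inner vertices. Every vertex of this path has $p_v=\alpha y_v<1$. Its constraint in (2) therefore gives $\alpha x_e\ge\sigma-p_i-p_j$. Since $p_i+p_j\ge2p_ip_j$,

$$\sigma-p_i-p_j-\sigma(1-p_i)(1-p_j)=(\sigma-1)(p_i+p_j)-\sigma p_ip_j\ge(\sigma-2)p_ip_j\ge0.$$

Hence $\Psi(p)\le(\alpha/\sigma)c^Tx$. Also, $a^Tp\le\alpha b$.

We now round $p$, keeping $E'$ fixed. The function $\Psi$ is nonincreasing in each coordinate, so fractional coordinates of zero cost can be raised to one. While two coordinates $u,v$ are fractional, consider the segment in the unit cube along which only they change and $a^Tp$ is constant. They move in opposite directions, so $\Psi$ is concave on this segment. Move to the better endpoint, where at least one of them is integral. If one fractional coordinate remains at the end, raise it to one.

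The result is the incidence vector of a set $D\supseteq D_1$ of the stated cost. Every close pair of $G-D$ belongs to $E'$, so $\operatorname{obj}(D)$ is at most the final value of $\Psi$. □

**Theorem 1.** *Fix $k\ge1$ and $(\alpha,\beta)$ satisfying (1). The DCNP with nonnegative costs has a polynomial-time $(\alpha,\beta)$-approximation.*

*Proof.* Keep $\emptyset$ as a candidate. For each vertex $v$ with $a_v\le b$, solve (2) on $G-v$ with budget $b-a_v$, fixing $y_u=0$ whenever $a_u>a_v$. Apply Lemma 1 and add $v$. Because $\alpha\ge2$, the cost is at most $a_v+\alpha(b-a_v)+a_v\le\alpha b$. When $v$ is a most expensive vertex of an optimal solution, the LP value is at most $\operatorname{opt}(b)$. Return the best candidate. □

**Remark 1.** With unit costs there is also a $(2,n/2)$-approximation. Theorem 1 with threshold one leaves at most $\operatorname{opt}(b)$ edges, since adjacent vertices are close. A graph with $m$ edges and at most $n$ vertices has at most $mn/2$ connected pairs.

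## 4. Realizing Arbitrary Connectors in a Graph

The short paths of a graph are highly structured. Their subpaths are short, and two that cross can be spliced. This section shows that an arbitrary list of sequences can nevertheless be made to act as the only short paths that matter.

**Definition 2.** A *route system* consists of a finite set $U$, positive integer multiplicities $\mu_u$, and a family $\mathcal P$ of *routes*. A route is a sequence $(u_0,\dots,u_k)$ of distinct elements of $U$. Its *ends* are $u_0$ and $u_k$, and its other elements are *inner*. The size of the system is $N=\mu(U)+|\mathcal P|$.

**Theorem 2 (Realization).** *Fix integers $K\ge k\ge2$ and $\varepsilon\in(0,1)$. Let $\gamma=(k-1)/k^2$ if $K=k$, and $\gamma=k^{-K}$ otherwise. Fix $0<\delta<\gamma$. Given a route system, one can construct, in time polynomial in $N$, an integer $Q\ge N$ and an $n$-vertex graph $G$. Its vertex set is partitioned into fibers $V_u$ of size $\mu_uQ$, and the following hold.*

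*(a) There is a set of at most $Q^2n^{-\delta}$ exceptional pairs with the following property. Every path with at most $K$ edges that joins a nonexceptional pair meets the fibers of all elements of some route. If the path has at most $k$ edges, it joins the fibers of the two ends of that route.*

*(b) For $D\subseteq V$, let $X(D)=\{u\in U\mid |V_u\setminus D|<\varepsilon|V_u|\}$. Suppose a route with ends $s,t$ has no inner element in $X(D)$. Then all but at most $(\varepsilon^2/2)|V_s||V_t|$ pairs in $(V_s\setminus D)\times(V_t\setminus D)$ are close in $G-D$.*

The idea is to label vertices by bit strings and let each route forget each bit at exactly one of its steps. A path that follows a whole route can change every bit. Other short paths must preserve a constant fraction of the bits, so they join few pairs. We also tolerate a few errors at each step, which lets paths avoid deleted vertices unless nearly a whole fiber is gone.

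The construction was suggested by the dense graphs with large induced matchings of Alon et al. (2012). The use of concentration of measure follows the spirit of Bollobás and Erdős (1976).

To choose the steps deterministically, we use a standard application of conditional expectations (Raghavan 1988). The proof is in Section 1 of the Supplement.

**Lemma 2.** *Fix positive integers $\kappa,K$ and reals $0<\gamma'<\gamma$. Consider $m$ events concerning a map $\lambda:I\to[\kappa]$. Suppose each depends on at most $K$ values of $\lambda$ and has probability at least $\gamma$ for uniform $\lambda$. There is a constant $C_0$, depending only on $\gamma$ and $\gamma'$, such that for any $L\ge C_0\log(2m)$ one can find maps $\lambda_1,\dots,\lambda_L$ for which every event holds at least $\gamma'L$ times. The time is polynomial in $|I|$, $m$, and $L$.*

*Proof of Theorem 2.* A *link* is a pair $(P,\ell)$ with $P=(u_0,\dots,u_k)\in\mathcal P$ and $\ell\in[k]$. It joins $u_{\ell-1}$ and $u_\ell$. Links of different routes are distinct even if they join the same elements. A set $\Lambda$ of at most $K$ links is *incomplete* if it does not contain all $k$ links of any route. There are at most $(kN+1)^K$ incomplete sets.

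*(Choosing the coordinates.)* Let $\lambda:\mathcal P\to[k]$ be uniform. For an incomplete set $\Lambda$, consider the event that $\lambda(P)\ne\ell$ for all $(P,\ell)\in\Lambda$. If $\Lambda$ has $n_P\le k-1$ links of route $P$, this event has probability

$$\prod_P\left(1-\frac{n_P}{k}\right).$$

We claim that this is at least $\gamma$. At most $K$ factors differ from one, and each is at least $1/k$, which settles $K>k$. Now let $K=k$ and $\Lambda\ne\emptyset$, and pick a route with $n_P=r\in[k-1]$. The other counts sum to at most $k-r$, so their factors have product at least $r/k$. The probability is thus at least $(1-r/k)(r/k)\ge(k-1)/k^2$.

Fix $\gamma'\in(\delta,\gamma)$. For a sufficiently large constant $C$, set

$$L=\lceil C\log_2(2N)\rceil,\qquad Q=2^L,\qquad\rho=\left\lceil\sqrt{L\ln(2k/\varepsilon^3)}\right\rceil.$$

Apply Lemma 2 to obtain $\lambda_1,\dots,\lambda_L$. The coordinates *kept* by a link are

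$$J(P,\ell)=\{j\in[L]\mid\lambda_j(P)\ne\ell\}.$$

Let $J(\Lambda)$ be the coordinates kept by all links of $\Lambda$. Then $|J(\Lambda)|\ge\gamma'L$ for every incomplete $\Lambda$.

*(The graph.)* Let $V_u=\{u\}\times[\mu_u]\times\{0,1\}^L$, and call the last component of a vertex its *label*. A vertex of $V_u$ is adjacent to a vertex of $V_{u'}$ if some link $(P,\ell)$ joins $u$ and $u'$ and the two labels differ in at most $2\rho$ coordinates of $J(P,\ell)$. Since $n\le NQ$ is polynomial in $N$, the graph can be built in polynomial time.

*(Part a.)* Call a pair exceptional if, for some incomplete $\Lambda$, its labels differ in at most $2K\rho$ coordinates of $J(\Lambda)$. The number of exceptional pairs is at most

$$(kN+1)^K\,N^2Q^2\,(L+1)^{2K\rho}\,2^{-\gamma'L}.$$

Here $(L+1)^{2K\rho}=2^{o(L)}$ and $n^\delta\le N2^{\delta L}$. As $\gamma'>\delta$, the count is at most $Q^2n^{-\delta}$ once $C$ is large enough.

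Take a path with at most $K$ edges. For each edge, choose a link that witnesses it, and let $\Lambda$ be the set of chosen links. Each edge changes at most $2\rho$ coordinates of $J(\Lambda)$. So, if $\Lambda$ is incomplete, the ends of the path form an exceptional pair.

Otherwise, $\Lambda$ contains all links of some route, and the path meets all fibers of that route. If the path has at most $k$ edges, it uses each of these links exactly once and no others. Its projection to $U$ then traverses the route from one end to the other.

*(Part b.)* Let $P=(u_0,\dots,u_k)$ be the route. Choose $v_0\in V_{u_0}$ and $v_k\in V_{u_k}$ uniformly and independently, with labels $\xi$ and $\xi'$. For $0\le\ell\le k$, define a string $\xi^\ell$ by

$$\xi^\ell_j=\begin{cases}\xi_j&\text{if }\ell<\lambda_j(P),\\ \xi'_j&\text{if }\ell\ge\lambda_j(P).\end{cases}$$

Then $\xi^0=\xi$ and $\xi^k=\xi'$. Each $\xi^\ell$ is uniform, and $\xi^{\ell-1}$ agrees with $\xi^\ell$ on $J(P,\ell)$.

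For $0<\ell<k$, the labels occurring in $V_{u_\ell}\setminus D$ have density at least $\varepsilon$. By Fact 5, except with probability $\varepsilon^2/(2k)$, some $v_\ell\in V_{u_\ell}\setminus D$ has its label within distance $\rho$ of $\xi^\ell$. Thus all of $v_1,\dots,v_{k-1}$ exist with probability at least $1-\varepsilon^2/2$.

When they do, the labels of $v_{\ell-1}$ and $v_\ell$ differ in at most $2\rho$ coordinates of $J(P,\ell)$ for every $\ell\in[k]$. So $v_0,v_1,\dots,v_k$ is a path, and it lies in $G-D$ whenever its ends do. □

For $X\subseteq U$, we write $D_X=\bigcup_{u\in X}V_u$. In the other direction, the definition of $X(D)$ gives

$$|X(D)|\le\frac{|D|}{(1-\varepsilon)Q}.\tag{3}$$

Unless stated otherwise, multiplicities are one, $K=k$, and $\delta$ is any admissible constant. Hyperedges are ordered arbitrarily when they are used as sequences.

## 5. Lower Bounds for Fixed $k$

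### 5.1. Budget Factors Below $k+1$

**Theorem 3.** *Fix $k\ge2$ and $0<\delta<(k-1)/k^2$. Finding an $(\alpha,n^\delta)$-approximation for the DCNP with unit costs is NP-hard for every fixed $\alpha<k$. Under the UGC, it is NP-hard for every fixed $\alpha<k+1$.*

*Proof.* By Fact 1, choose $g>\alpha$ such that $\mathrm{Cover}(k+1,g)$ is NP-hard. Choose $\varepsilon>0$ with $\alpha\le(1-\varepsilon)g$, and $\delta'$ with $\delta<\delta'<(k-1)/k^2$. Given $(H,\tau)$, take the hyperedges as routes. Apply Theorem 2 with exponent $\delta'$, and let $b=\tau Q$.

(YES) Let $X$ be a cover of size at most $\tau$. By part (a), every close pair of $G-D_X$ is exceptional. Hence $\operatorname{opt}(b)\le Q^2n^{-\delta'}$.

(NO) Let $|D|\le\alpha b$. By (3), $|X(D)|\le g\tau$, so some route avoids $X(D)$ entirely. Each of its end fibers retains at least $\varepsilon Q$ vertices. By part (b), $\operatorname{obj}(D)\ge\varepsilon^2Q^2/2$.

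The ratio between these bounds exceeds $n^\delta$ on all sufficiently large instances. □

### 5.2. Budget Factors of at Least $k+1$

Here we need instances in which a small budget separates a definite fraction of the pairs in the YES case, while a much larger budget separates almost none in the NO case. We use the following form of Fact 2, proved in Section 2 of the Supplement.

**Lemma 3.** *Fix a dyadic rational $f\in(0,1)$ and $\varepsilon\in(0,1/2)$. Under the SSEH, given a set $R$ and subsets $S_z\subseteq R$ for $z\in Z$, it is NP-hard to distinguish these cases.*

- *YES: some $Y\subseteq R$ with $|Y|\le(f+\varepsilon)|R|$ contains $S_z$ for at least $(f-\varepsilon)|Z|$ indices $z$.*
- *NO: every $Y\subseteq R$ with $|Y|\le(1-\varepsilon)|R|$ contains $S_z$ for at most $\varepsilon|Z|$ indices $z$.*

**Theorem 4.** *Fix $k\ge2$, $\alpha\ge k+1$, and $1\le\beta<\alpha/(\alpha-k+1)$. Under the SSEH, finding an $(\alpha,\beta)$-approximation for the DCNP with unit costs is NP-hard.*

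*Proof.* Let $q=k-1$, so that $\beta(1-q/\alpha)<1$. Choose $g<q$ and a dyadic $f\in(0,1)$ with $\alpha f<g$ and $\beta(1-f)<1$. Then choose a small rational $\varepsilon>0$ with

$$\alpha(f+\varepsilon)\le(1-\varepsilon)^2g,\qquad\beta(1-f+2\varepsilon)<1-3\varepsilon.\tag{4}$$

From one SAT formula, produce both a set system as in Lemma 3 and an instance $(H,\tau)$ of $\mathrm{Cover}(q,g)$. This is possible because the SSEH implies the UGC. If $q=1$, let $H$ have one vertex and one hyperedge, and let $\tau=1$. Since $g<1$, that instance satisfies both the YES and the NO condition.

The elements of the route system are the pairs in $R\times W$, together with two terminals $s_z,t_z$ for each $z\in Z$. Each terminal has multiplicity $A=\lceil|R||W|/\varepsilon\rceil$. For each $z\in Z$, each $r\in S_z$, and each hyperedge $(h_1,\dots,h_q)$, include the route

$$\bigl(s_z,\ (r,h_1),\dots,(r,h_q),\ t_z\bigr).$$

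Apply Theorem 2. Let $b=\lfloor(f+\varepsilon)|R|\tau Q\rfloor$ and $M=|Z|A^2Q^2$.

(YES) Take the set $Y$ from Lemma 3 and a cover $C$ with $|C|\le\tau$. Let $X=Y\times C$, so that $|D_X|\le b$. If $S_z\subseteq Y$, then $X$ meets every route from $s_z$ to $t_z$. By part (a),

$$\operatorname{opt}(b)\le(1-f+\varepsilon)M+Q^2\le(1-f+2\varepsilon)M.$$

(NO) Let $|D|\le\alpha b$. By (3) and (4), $|X(D)|\le(1-\varepsilon)g\tau|R|$. Let $Y$ consist of those $r$ for which $\{h\mid(r,h)\in X(D)\}$ is a cover. Every cover has more than $g\tau$ elements, so $|Y|\le(1-\varepsilon)|R|$.

At least $(1-\varepsilon)|Z|$ indices $z$ therefore have some $r\in S_z\setminus Y$. For each such index, some route from $s_z$ to $t_z$ has no inner element in $X(D)$. Moreover,

$$|D|\le g\tau|R|Q\le|W||R|Q\le\varepsilon AQ.$$

So at least $(1-\varepsilon)A^2Q^2$ pairs of $V_{s_z}\times V_{t_z}$ avoid $D$. By part (b), at least $(1-2\varepsilon)A^2Q^2$ of them are close. Summing over these indices gives $\operatorname{obj}(D)\ge(1-3\varepsilon)M$.

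By (4), an $(\alpha,\beta)$-approximation distinguishes the two cases. □

Theorems 1, 3, and 4 combine to give the classification.

**Corollary 1.** *Assume the SSEH and $\mathrm P\ne\mathrm{NP}$, and fix $k\ge2$ and $\alpha,\beta\ge1$. The DCNP has a polynomial-time $(\alpha,\beta)$-approximation if and only if (1) holds. This is true both for unit costs and for arbitrary nonnegative costs.*

**Remark 2.** The reductions separate $\operatorname{opt}(b)\le T$ from $\operatorname{opt}(\alpha b)>\beta T$ for a known value $T$. They therefore apply to bounds as well as to algorithms. Under the assumptions of Corollary 1 and outside (1), no polynomial-time lower bound $\mathrm{LB}\le\operatorname{opt}(b)$ always satisfies $\operatorname{opt}(\alpha b)\le\beta\,\mathrm{LB}$.

### 5.3. Formulation Strength

Let $y^D$ be the incidence vector of $D$, and let $x^D$ be that of the close pairs of $G-D$.

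**Definition 3.** A *formulation* for $(G,k)$ is a polyhedron $F$, in the variables $(x,y)$ and any auxiliary variables, whose projection contains $(x^D,y^D)$ for all $D\subseteq V$. Its *size* is its number of inequalities. With unit connection costs, its bound is

$$\operatorname{LP}_F(a,b)=\min\Bigl\{\textstyle\sum_ex_e\ \Bigm|\ (x,y)\in\operatorname{proj}_{x,y}F,\ a^Ty\le b\Bigr\}.$$

It is *$(\alpha,\beta)$-tight* if $\operatorname{opt}(\alpha b+\max_va_v)\le\beta\operatorname{LP}_F(a,b)$ for all $a\ge0$ and $b\ge0$.

The term $\max_va_v$ is the usual allowance for rounding a knapsack row. The recursive, path-like, and thin formulations all fit this definition. A formulation may depend on $G$ in any way and need not be efficiently constructible, but it does not depend on $a$ or $b$.

**Theorem 5.** *Fix $k\ge2$ and $\alpha,\beta\ge1$. All graphs have $(\alpha,\beta)$-tight formulations of polynomial size if and only if (1) holds.*

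*Proof.* ($\Longleftarrow$) The thin formulation is tight by Lemma 1.

($\Longrightarrow$) Suppose that such formulations exist although (1) fails. We may add the bounds $0\le x,y\le1$, since this preserves tightness. We begin with a step common to the two cases below.

Take a large $q$-uniform hypergraph $H$ from Fact 3, with $0<g<q$. That fact also holds trivially for $q=1$. In Case 1 the routes will be the hyperedges. In Case 2 they will be the hyperedges extended by two common ends $s$ and $t$. Let $G$ be given by Theorem 2, let $F$ be its formulation, and put $\Delta=Q^2n^{-\delta}$.

Introduce variables $\omega\in\mathbb R^W$, and add to $F$ the constraints

$$\sum_ex_e\le\Delta,\qquad y_v=\omega_u\quad(u\in W,\ v\in V_u),\qquad y_v=0\quad\text{for all other }v.$$

For every cover $X$, part (a) shows that $D_X$ gives a feasible point in which $\omega$ is the incidence vector of $X$. The system has size polynomial in $|W|$. Fact 3 thus gives weights $w\ge0$ and a feasible point $(\hat x,\hat y,\hat\omega)$ with $w^T\hat\omega<\tau/g$, where $\tau>0$ is the minimum weight of a cover. Replacing each $w_u$ by $\min\{w_u,\tau\}$ preserves $\tau$ and this inequality.

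Set $a_v=w_u$ for $u\in W$ and $v\in V_u$. Whatever costs the other vertices receive, we have

$$a^T\hat y\le Q\tau/g,\qquad\sum_e\hat x_e\le\Delta.\tag{5}$$

Also, $a(D)\ge(1-\varepsilon)Q\,w(X(D)\cap W)$ for every $D$. Therefore,

$$a(D)<(1-\varepsilon)Q\tau\quad\Longrightarrow\quad\text{some hyperedge avoids }X(D).\tag{6}$$

*Case 1: $\alpha<k+1$.* Use $q=k+1$, $g>\alpha$, and $\varepsilon$ with $\alpha/g<1-2\varepsilon$. Let $b=Q\tau/g$. By (5), $\operatorname{LP}_F(a,b)\le\Delta$. For large $Q$, we have $\alpha b+\max_va_v<(1-\varepsilon)Q\tau$. By (6) and part (b), every set within this budget leaves at least $\varepsilon^2Q^2/2$ close pairs. This exceeds $\beta\Delta$ for large $H$, contradicting tightness.

*Case 2: $\alpha\ge k+1$ and $\beta<\alpha/(\alpha-k+1)$.* Use $q=k-1$. Choose $g$ near $q$ and $\varepsilon$ small, so that $\theta=(1-2\varepsilon)g/\alpha\in(0,1)$ satisfies

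$$\beta(1-\theta+\varepsilon)<1-2\varepsilon.$$

Give each vertex of $V_s\cup V_t$ the cost $\tau/\varepsilon$, and let $b=(1-2\varepsilon)Q\tau/\alpha$. By (5), the point $\theta(\hat x,\hat y)+(1-\theta)(x^\emptyset,y^\emptyset)$ respects the budget. Part (a) gives $|E^k|\le Q^2+\Delta$. Hence, for large $H$,

$$\operatorname{LP}_F(a,b)\le(1-\theta)Q^2+\Delta\le(1-\theta+\varepsilon)Q^2.$$

Now let $a(D)\le\alpha b+\tau/\varepsilon$. For $Q>\varepsilon^{-2}$, this is less than $(1-\varepsilon)Q\tau$. So (6) applies, and $D$ has fewer than $\varepsilon Q$ vertices in $V_s\cup V_t$. Part (b) gives $\operatorname{obj}(D)\ge(1-2\varepsilon)Q^2$, again contradicting tightness. □

## 6. Other Variants

Salemi and Buchanan (2022) suggest exchanging the objective with the budget constraint, and studying the other objectives of Veremyev et al. (2015). This section addresses both suggestions and then lets $k$ grow. All costs are unit costs.

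### 6.1. Minimizing the Number of Deletions

Given a target $T$, let $b^*$ be the least number of deletions that leaves at most $T$ close pairs.

**Corollary 2.** *Fix $k\ge2$ and $\beta>1$. In polynomial time, one can find $D$ with $\operatorname{obj}(D)\le\beta T$ and*

$$|D|\le\max\left\{k+1,\ \frac{(k-1)\beta}{\beta-1}\right\}b^*.$$

*Assuming the SSEH and $\mathrm P\ne\mathrm{NP}$, no smaller constant factor is possible, and for $\beta=1$ no constant factor is possible.*

*Proof.* Achieving factor $\alpha$ here is equivalent to finding an $(\alpha,\beta)$-approximation. In one direction, try all budgets and return the smallest output with objective at most $\beta T$. In the other, try all targets and return the best output of size at most $\alpha b$. Now apply Theorem 1 and Corollary 1. □

### 6.2. Objectives That Decay with Distance

Let $\varphi$ be a positive nonincreasing function on the positive integers that tends to zero, and put $\varphi(\infty)=0$. Consider

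$$\operatorname{obj}_\varphi(D)=\sum_{\{i,j\}\subseteq V\setminus D}\varphi\bigl(\operatorname{dist}_{G-D}(i,j)\bigr).$$

The Harary index has $\varphi(d)=1/d$, and the power objective has $\varphi(d)=p^d$ for a fixed $p\in(0,1)$.

**Theorem 6.** *For every fixed $\varphi$ as above and all constants $\alpha,\beta\ge1$, finding an $(\alpha,\beta)$-approximation for $\operatorname{obj}_\varphi$ is NP-hard.*

*Proof.* Choose an integer $q>2\alpha+1$, so that $\mathrm{Cover}(q,2\alpha)$ is NP-hard. Let $k=q+1$, and choose $K>k$ with $\beta\varphi(K)\le\varphi(k)/20$. Extend every hyperedge to a route by two common ends $s,t$, each of multiplicity $A=4|W|$. Apply Theorem 2 with this $K$ and $\varepsilon=1/4$. Let $b=\tau Q$, and note that $n\le3AQ$.

(NO) If $|D|\le\alpha b$, then $|X(D)|\le2\alpha\tau$ by (3), so some hyperedge avoids $X(D)$. Also $|D|\le|W|Q=AQ/4$. By part (b), at least $A^2Q^2/2\ge n^2/18$ pairs remain within distance $k$.

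(YES) Delete the fibers of a cover of size at most $\tau$. By part (a), only exceptional pairs remain within distance $K$. The optimum is thus at most $\varphi(1)n^{2-\delta}+\varphi(K)n^2$. For large $n$, an $(\alpha,\beta)$-approximation has objective below $\varphi(k)n^2/18$. It therefore leaves fewer than $n^2/18$ pairs within distance $k$. □

### 6.3. Distance Thresholds Given in the Input

**Theorem 7.** *Suppose $k$ is part of the input, and fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, the DCNP with unit costs has no polynomial-time $(2^{\log^{1-\varepsilon}n},\,n^{1/6})$-approximation.*

*Proof.* We turn an $(\alpha,n^{1/6})$-approximation into a $2\alpha$-approximation for acyclic Directed Multicut, with $n$ polynomial in the size of the digraph. The claim then follows from Fact 4, applied with $\varepsilon/2$.

Let the digraph have vertices $1,\dots,N$ in topological order, $m$ arcs, and demands $(s_d,t_d)$ for $d\in[p]$. Let its optimum be $\tau\ge1$.

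*(The base graph.)* Put $k=6N+2$ and place vertex $v$ at height $2N+2v$. For each demand, add a terminal $s_d^*$ at height $0$ joined to $s_d$, and a terminal $t_d^*$ at height $k$ joined to $t_d$. Ignore directions, and subdivide all edges so that each changes the height by one. Call the resulting graph $B$ and its vertex set $U$. On each subdivided arc, choose one inner vertex as its *arc vertex*. Arc vertices have $\mu_u=1$, and all other vertices have $\mu_u=m$.

A walk from $s_d^*$ to $t_d^*$ with at most $k$ edges must climb at every step. Such walks correspond exactly to directed paths from $s_d$ to $t_d$. Distinct terminals are at distance at least $4N+4>k/2$, so any walk with at most $k$ edges meets at most two terminals.

*(The labels.)* Apply Lemma 2 to maps $\lambda_j:[p]\to[2]$, and put

$$J(s_d^*)=\{j\mid\lambda_j(d)=1\},\qquad J(t_d^*)=\{j\mid\lambda_j(d)=2\}.$$

With $\gamma=1/4$ and $\gamma'=1/5$, we can ensure that any two terminals, possibly equal, share at least $L/5$ coordinates unless they are the two ends of one demand. Put $J(u)=[L]$ for nonterminals.

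Let $Q=2^L$ and $V_u=\{u\}\times[\mu_u]\times\{0,1\}^L$. Join a vertex of $V_u$ to one of $V_{u'}$ if $uu'$ is an edge of $B$ and their labels agree on $J(u)\cap J(u')$. This defines $G$.

*(From a multicut to a deletion set.)* Let $b=\tau Q$, and delete the fibers of the arc vertices of an optimal multicut. A remaining path with at most $k$ edges meets the fibers of at most two terminals, and these do not form a demand. Its end labels agree on at least $L/5$ coordinates determined by those terminals. Hence

$$\operatorname{opt}(b)\le(2p+1)^2\mu(U)^2Q^{9/5}.$$

As $n=\mu(U)Q$, a suitable $L=O(\log N)$ gives $n^{1/6}\operatorname{opt}(b)<Q^2/4$. The approximation therefore returns $D$ with $|D|\le\alpha\tau Q$ and $\operatorname{obj}(D)<Q^2/4$.

*(From a deletion set to a multicut.)* Choose $\xi\in\{0,1\}^L$ uniformly. Given $\xi$, choose each $\pi(u)$ independently and uniformly among the vertices of $V_u$ whose labels agree with $\xi$ on $J(u)$. Then $\pi$ maps edges of $B$ to edges of $G$, and each $\pi(u)$ is uniform in $V_u$. The vertices $\pi(s_d^*)$ and $\pi(t_d^*)$ are independent, because their coordinate sets are disjoint.

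Let $X=\{u\mid\pi(u)\in D\}$. Then $\mathbb E\,\mu(X)=|D|/Q\le\alpha\tau$. If $B-X$ has a path of length $k$ from $s_d^*$ to $t_d^*$, the images of its ends are close in $G-D$. Summed over $d$, these events have probability at most $\operatorname{obj}(D)/Q^2<1/4$. By Markov's inequality, some outcome has $\mu(X)\le2\alpha\tau$ and leaves no such path.

If this $X$ contains a vertex other than an arc vertex, then $m\le2\alpha\tau$, and removing all arcs is good enough. Otherwise, $X$ consists of the arc vertices $u$ with $(u,1,\xi)\in D$, and it gives a multicut of size at most $2\alpha\tau$. Try every $\tau\in[m]$, every $\xi$, and the set of all arcs, and return the smallest feasible multicut. □

## 7. Conclusion and Future Work

For every fixed hop threshold $k\ge2$, region (1) is exactly the worst-case guarantee of the thin formulation. No polynomial-size formulation in the sense of Definition 3 has a larger region. Under the SSEH, neither does any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. These are worst-case statements, and they leave room for stronger bounds on restricted classes of networks.

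Several questions remain. For $2\le\alpha<k+1$, we have not determined the exponent of $n$ in the best objective factor. The unconditional Theorem 5 does not cover semidefinite formulations, or formulations that derive further inequalities from the knapsack row. Finally, Theorem 4 would hold without the SSEH given unconditional proofs of Facts 1 and 2.

## Supplement

### 1. Proofs from Section 4

*Proof of Lemma 2.* Choose a rational $\eta\in(0,1)$ with $(1-\eta)^2\gamma\ge\gamma'$. We select the maps one at a time. Let $h_i$ count the selected maps that satisfy event $i$, and let $\Phi=\sum_i(1-\eta)^{h_i}$. Initially, $\Phi=m$.

A uniformly random next map leaves an expected potential of at most $(1-\eta\gamma)\Phi$. Each event depends on at most $K$ values, so conditional expectations can be computed in polynomial time. Fixing the values one by one yields a map that does at least as well as the expectation.

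After $L$ steps, $(1-\eta)^{h_i}\le me^{-\eta\gamma L}$ for every $i$. Since $-\ln(1-\eta)\le\eta/(1-\eta)$,

$$h_i\ge(1-\eta)\left(\gamma L-\frac{\ln m}{\eta}\right).$$

This is at least $(1-\eta)^2\gamma L\ge\gamma'L$ when $L\ge(\ln m)/(\eta^2\gamma)$. □

### 2. Proofs from Section 5

*Proof of Lemma 3.* Choose $h\ge1$ such that $f2^h$ is an integer. Apply Fact 2 with $\eta=\varepsilon/h$, and let the two sides of the bipartite graph be $Z_0$ and $R_0$. Put $Z=Z_0^h$, $R=R_0^h$, and

$$S_z=\{r\in R\mid r_i\text{ is not adjacent to }z_i\text{ for any }i\in[h]\}.$$

(YES) Let $A\subseteq Z_0$ and $B\subseteq R_0$ be the sides of the biclique. Define strings in $\{0,1\}^h$ by setting $\chi(z)_i=1$ exactly when $z_i\in A$, and $\psi(r)_i=1$ exactly when $r_i\notin B$. If $r\in S_z$, then $\psi(r)\ge\chi(z)$ in every coordinate.

Let $\mathcal U$ consist of the $f2^h$ largest strings, read as binary numbers. This set is closed upward. So $Y=\{r\mid\psi(r)\in\mathcal U\}$ contains $S_z$ whenever $\chi(z)\in\mathcal U$.

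For uniform $r$, the bits of $\psi(r)$ are independent and equal one with probability at most $1/2+\eta$. Coupling them with fair bits shows that $Y$ has density at most $f+h\eta=f+\varepsilon$. Likewise, the bits of $\chi(z)$ equal one with probability at least $1/2-\eta$, so $\chi(z)\in\mathcal U$ with probability at least $f-\varepsilon$.

(NO) We show by induction on $i$ that any sets $A\subseteq Z_0^i$ and $B\subseteq R_0^i$ of density at least $i\eta$ contain tuples that are nonadjacent in every coordinate. For $i=1$, this is the absence of a large biclique.

For $i>1$, the first coordinates whose section of $A$ has density at least $(i-1)\eta$ form a set of density at least $\eta$. The same holds for $B$. Choose a nonadjacent pair from these two sets, and apply the induction hypothesis to its sections.

Finally, let $|Y|\le(1-\varepsilon)|R|$. The sets $\{z\mid S_z\subseteq Y\}$ and $R\setminus Y$ contain no such pair of tuples. The second has density at least $h\eta=\varepsilon$, so the first has density less than $\varepsilon$. □
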